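# The Sharp Constant for Convex Minimization Under Inexact Second-Order Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that minimize a convex function $f$ with $\gamma$-Lipschitz Hessian, starting within distance $R$ of a minimizer. Each of $T$ oracle calls returns the function value, the gradient, and a matrix $H$ with $0\preceq H-\nabla^2f\preceq\mu I$. The order of the dimension-free minimax error is known, and we determine its leading constant. As $T\to\infty$, this error equals $(\frac12+o(1))\mu R^2/T^2$ whenever $T^{-2}\ll\gamma R/\mu\ll T^{3/2}$, and in particular for all fixed positive $\mu,\gamma,R$. Both ends of this range are sharp: below it the constant is $1/8$, and above it the constant is unbounded. The lower bound uses functions whose derivatives of each order above two are $O(T^{-2})$. As a special case, a Lipschitz Hessian asymptotically halves the minimax error of first-order methods for smooth convex problems.

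**Keywords:** convex optimization, inexact Hessian, oracle complexity, lower bounds, accelerated methods.

## 1. Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is convex, has a minimizer $x_*$ with $\|x_*\|\le R$, and satisfies
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\gamma\|x-x'\|\qquad\forall x,x'\in\mathbb R^n.\tag{1.2}$$
An oracle call at $x$ returns $f(x)$, $\nabla f(x)$, and a symmetric matrix $H(x)$ with
$$0\preceq H(x)-\nabla^2f(x)\preceq\mu I.\tag{1.3}$$
No bound on $\nabla^2f$ itself is assumed. A method knows $\mu,\gamma,R$, makes at most $T$ calls, and outputs a point $\hat x$. Let $\mathcal R_T$ be the infimum, over deterministic methods, of the worst-case value of $f(\hat x)-f(x_*)$ over all dimensions, functions and oracles of this kind.

Ghadimi, Liu and Zhang (2017) analyzed the cubic Newton method of Nesterov and Polyak (2006) under (1.3) and gave an accelerated version of it. After $\mu I$ is added to $H$, their bound for $t$ accelerated iterations reads
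$$\frac{24\mu R^2}{t(t+2)}+\frac{98\gamma R^3}{t(t+1)(t+2)}.$$
The second term has since been improved. By the work of Agafonov et al. (2024) and Chen et al. (2026),
$$\mathcal R_T=\Theta\left(\frac{\mu R^2}{T^2}+\frac{\gamma R^3}{T^{7/2}}\right).\tag{1.4}$$
For fixed parameters the first term dominates, so any further improvement must come from its coefficient.

First-order methods, which correspond to $H\equiv\mu I$, suggest two values for this coefficient. It is asymptotically $1/8$ for quadratic functions (Nemirovsky, 1992), and $1$ for general convex functions with $\mu$-Lipschitz gradient (Kim and Fessler, 2016; Drori, 2017). We show that for fixed positive $\mu,\gamma,R$ the answer is neither of these.

### 1.1 Our contribution

Let $\rho=\gamma R/\mu$, where the parameters may depend on $T$. We prove that, as $T\to\infty$,
$$\frac{T^2\mathcal R_T}{\mu R^2}\longrightarrow\begin{cases}1/8&\text{if }\rho T^2\to0,\\ 1/2&\text{if }\rho T^2\to\infty\text{ and }\rho T^{-3/2}\to0,\\ \infty&\text{if }\rho T^{-3/2}\to\infty.\end{cases}\tag{1.5}$$
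The last case follows from (1.4). The middle case is our main result, and it has two parts.

First, we construct functions on which no deterministic method beats the constant $1/2$ (Theorem 3). They consist of long quadratic chains joined by relative entropy terms. Their third derivative is only $O(\mu R^{-1}T^{-2})$, yet they are four times harder than any quadratic function.

Second, we give a method that attains $1/2$ in the whole range where the first term of (1.4) dominates (Theorem 8). In this range, (1.2) allows the Hessian to change by much more than $\mu$ between consecutive iterates. We show that convexity rules out such changes, for a Moreau envelope of $f$, on most of the trajectory.

The results are asymptotic and count oracle calls only. The method is designed to match the lower bound, and we make no claim about its practical efficiency.

### 1.2 Other related works

The term $\gamma R^3/T^{7/2}$ is necessary even with exact Hessians (Arjevani, Shamir and Shiff, 2019). Agafonov et al. (2026) give a parameter-free optimal-order method for inexact Hessians. Tupitsa (2026) shows that the order $T^{-2}$ cannot be improved under (1.2) by linear-span methods that use gradients and Hessian-vector products. None of these works identifies the leading constant.

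The closest result in spirit is that of Van Scoy and Lessard (2025). For twice continuously differentiable, smooth, strongly convex functions, they gain a factor $\sqrt2$ in iteration complexity over the triple momentum method. Their gain comes from the local rate at the minimizer and has no matching lower bound. Goujaud, Taylor and Dieuleveut (2023) show that a Lipschitz Hessian does not make the heavy-ball method accelerate.

Several of our tools are borrowed. The lower bound uses the quadratic chain of Nesterov (2018) and a resisting oracle as in Carmon et al. (2020). The outer loop of our method is an accelerated proximal scheme in the style of Güler (1992) and Monteiro and Svaiter (2013). Fixing its step sizes in advance and bounding only the total cost of the inner solves follows Kovalev and Gasnikov (2022). Reusing one Hessian for many steps follows Doikov, Chayti and Jaggi (2023).

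### 1.3 Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator norms, and $\|x\|_M^2=\langle Mx,x\rangle$. We write $f_*=f(x_*)$ and
$$D_F(x;x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle.$$
The point $\mathrm{prox}_t(w)$ minimizes $f+\|\cdot-w\|^2/(2t)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Lower complexity bound

This section builds the hard functions. We start with the nonquadratic term that joins their pieces.

**Lemma 1.** *For every $\theta\in(0,1/2]$ there is a convex $C^\infty$ function $\Phi$ on $\mathbb R^2$, with bounded derivatives of each order at least two, such that*
$$\Phi(a,b)=a\ln\frac ab-a+b\ \text{ on }[\theta,1]^2,\qquad\partial_b\Phi(a,1)=1-a\quad\forall a\in\mathbb R.\tag{2.1}$$
*Moreover, $\Phi\ge0$ and*
$$\Phi(a,b)\ge a\ln r+b(1-r)\qquad\forall(a,b)\in\mathbb R^2,\ r\in[\theta,1].\tag{2.2}$$

*Proof.* Let $k(a,b)=a\ln(a/b)-a+b$, which is convex on the positive quadrant, and let $\mathcal I=(\theta/2,2)$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $\mathcal I$ and has compact support in $(0,\infty)$. Set
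$$\Phi_0(a,b)=\tfrac12(a-b)^2+\chi(a)\chi(b)\left[k(a,b)-\tfrac12(a-b)^2\right].$$
The $b$-derivative of the bracket vanishes at $b=1$, so $\Phi_0$ satisfies (2.1). Let $\pi$ be a smooth convex function that vanishes on $[\theta,1]$ and has $\pi''=1$ outside $\mathcal I$. Then $\Phi=\Phi_0+C\pi(a)+C\pi(b)$ also satisfies (2.1), and its derivatives of each order at least two are bounded.

We check that $\nabla^2\Phi\succeq0$ for large $C$. On $\mathcal I^2$ this holds because $\Phi_0=k$. If neither variable is in $\mathcal I$, it holds because $\nabla^2\Phi_0$ is bounded. If exactly one variable is in $\mathcal I$, the corresponding diagonal entry of $\nabla^2\Phi_0$ is
$$1-\chi(a)+\chi(a)a/b^2\qquad\text{or}\qquad1-\chi(b)+\chi(b)/a.$$
This entry is bounded below by a positive constant, while the other diagonal entry is increased by $C$. So the claim holds here too.

Finally, the right side of (2.2) is the tangent plane of $\Phi$ at $(r,1)$. Taking $r=1$ gives $\Phi\ge0$. ∎

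We call $\Psi:\mathbb R^N\to\mathbb R$ a *chain* if, for every $k\ge0$, the condition $x_i=0$ for all $i>k$ implies $\partial_i\Psi(x)=0$ for all $i>k+1$.

**Lemma 2.** *Let $\Psi$ be a chain with $0\preceq\nabla^2\Psi\preceq\mu I$. Let $N\ge T+1$ and $n\ge N+T+1$. For every deterministic method there is an $n\times N$ matrix $U$ with orthonormal columns such that, on $f(x)=\Psi(U^\top x)$ with $H\equiv\mu I$, the output satisfies $(U^\top\hat x)_N=0$.*

*Proof.* Regard the output as query $T+1$. After query $t$ is made, choose the column $u_t$ orthogonal to the earlier columns and to queries $1,\dots,t$. Choose the remaining columns orthogonal to all queries and earlier columns. Query $t$ is then orthogonal to $u_i$ for all $i\ge t$. By the chain property, its answer depends only on $u_1,\dots,u_t$, so the construction is consistent. The output is orthogonal to $u_N$. ∎

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are constants $T_0,C_3,C_4,\dots$ with the following property. Let $T\ge T_0$, $n\ge3T$ and $\mu,R>0$. For every deterministic method there is a $C^\infty$ function $f$ on $\mathbb R^n$, with a minimizer of norm at most $R$, such that*
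$$0\preceq\nabla^2f\preceq\mu I,\qquad\|\nabla^pf\|\le C_p\,\mu R^{2-p}T^{-2}\quad\forall p\ge3,$$
*and the method, run with $H\equiv\mu I$, has*
$$f(\hat x)-f_*\ge(1-\epsilon)\frac{\mu R^2}{2T^2}.$$

*Proof.* Let $\delta=\epsilon/4$, $y_1=1/2$ and $y_{j+1}=1-e^{-y_j}$. Then $y_j$ decreases to zero and $1/y_{j+1}-1/y_j\to1/2$, so $jy_j\to2$. Fix $K$ with $Ky_K\ge2-\delta$, and take $\Phi$ from Lemma 1 with $\theta=\delta/K$. These choices depend only on $\epsilon$.

Set $m=\lceil(T+1)/K\rceil$ and $N=Km$. Let $w_i=\delta$ if $m$ divides $i$, and $w_i=1/m$ otherwise. For $x\in\mathbb R^N$, put
$$v_0=\theta,\qquad v_i=1-x_i/\sqrt{w_i},\qquad V_j=v_{jm},$$
and define
$$\Psi(x)=\sum_{j=1}^K\big[S_j+\Phi(V_{j-1},V_j)\big],\qquad S_j=\frac m2\sum_{i=(j-1)m+1}^{jm}(v_i-v_{i-1})^2-\frac12(V_j-V_{j-1})^2.$$
Each $S_j$ equals $\frac m2\sum_i\big(v_i-v_{i-1}-\frac{V_j-V_{j-1}}m\big)^2$. Hence $\Psi$ is convex and nonnegative. It vanishes where $v\equiv\theta$, and this point has squared norm at most $K(1+\delta)$.

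*Curvature.* Let $C_\Phi=\sup\|\nabla^2\Phi\|$. Drop the negative term in $S_j$ and use $(a-b)^2\le2a^2+2b^2$. For $m$ large, this gives
$$\langle\nabla^2\Psi(x)u,u\rangle\le4m^2\sum_{m\nmid i}u_i^2+\frac{4m+2C_\Phi}{\delta}\sum_{m\mid i}u_i^2\le4m^2\|u\|^2.$$
Derivatives of order $p\ge3$ come only from the $K$ terms $\Phi(V_{j-1},V_j)$. They are therefore bounded independently of $m$.

*Chain property.* Suppose that $v_l=1$ for all $l>k$, and let $i>k+1$. If $m\nmid i$, then $\partial_i\Psi=0$ because $v_{i-1}=v_i=v_{i+1}$. If $i=jm$, the derivative of the $j$-th summand with respect to $v_i$ is
$$-(1-V_{j-1})+\partial_b\Phi(V_{j-1},1)=0$$
by (2.1). The next summand, if there is one, is at its minimum value zero. So $\Psi$ is a chain.

*Value.* Let $x_N=0$, so that $V_K=1$. Apply (2.2) to the $j$-th term with $r=1-y_j$. Since $\ln(1-y_{j+1})=-y_j$, the sum telescopes:
$$\Psi(x)\ge\sum_{j=1}^K\big[V_{j-1}\ln(1-y_j)+V_jy_j\big]=y_K-\theta\ln2\ge\frac{2-2\delta}K.$$

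Now let $s^2=R^2/(K(1+\delta))$, and apply Lemma 2 to the chain $\frac{\mu s^2}{4m^2}\Psi(\cdot/s)$. The resulting $f$ has the stated minimizer and derivative bounds, and
$$f(\hat x)-f_*\ge\frac{1-\delta}{1+\delta}\cdot\frac{\mu R^2}{2N^2}.$$
Since $N\le T+K$, the theorem follows for large $T$. ∎

Two remarks are in order. First, the theorem applies to $\mathcal R_T$ as soon as $\rho T^2\ge C_3$. Second, fixed positive bounds on finitely many higher derivatives cannot lower the constant, because the hard functions satisfy all such bounds for large $T$.

## 3. A method that attains the lower bound

We now present the matching method. By rescaling, we assume in Sections 3 and 4 that
$$\mu=1,\qquad R=T^{3/2},\qquad\gamma=\rho T^{-3/2}\le1.$$
The method depends on a large integer $m$ through the parameters
$$\tau=m^{-1/2},\quad h=2(1-2\tau)m^2,\quad\Lambda=m^5,\quad\kappa=m^{-15},\quad Q=2^{m^{1/7}},\quad\sigma=2^{-J}.$$
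Here $J=\lceil C_0\log_2Q\rceil$, and $C_0$ is an absolute constant fixed in Lemma 6. Note that $Q$ grows faster than any power of $m$. The plan is to imitate a proximal step of size $h$ with about $m$ oracle calls.

Our first tool computes proximal points by the inexact cubic Newton method of Ghadimi, Liu and Zhang (2017).

**Lemma 4.** *Let $t>0$, $\zeta\in(0,1]$ and $r=\|\mathrm{prox}_t(w)-w\|$. Without knowing $r$, one can find and query a point $p$ with $\|p+t\nabla f(p)-w\|\le\zeta$ in*
$$O\left(\big(1+t+\sqrt{\gamma t(1+r)}\big)\ln^2\frac{(2+r)(2+t)}\zeta\right)$$
*oracle calls.*

*Proof.* Let $\phi=f+\|\cdot-w\|^2/(2t)$, with minimizer $p_*$. We need $t\|\nabla\phi(p)\|\le\zeta$. For $\varrho=2,4,8,\dots$, start from $p_0=w$ and let $p_{i+1}$ minimize
$$\langle\nabla\phi(p_i),u-p_i\rangle+\tfrac12\|u-p_i\|^2_{H(p_i)+I/t}+\tfrac\gamma6\|u-p_i\|^3$$
over the ball $\|u-w\|\le\varrho$. By (1.2) and (1.3), every $u$ in this ball satisfies
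$$\phi(p_{i+1})\le\phi(u)+\tfrac12\|u-p_i\|^2+\tfrac\gamma3\|u-p_i\|^3.$$

Suppose $\varrho\ge r+1$, and let $\Gamma_i=\phi(p_i)-\phi(p_*)$. Taking $u=p_*$ gives $\Gamma_1\le\varrho^3$. Next take $u=p_i+\alpha(p_*-p_i)$ with $1/\alpha=4(1+t+\sqrt{\gamma t\varrho})$. Since $\|p_i-p_*\|^2\le2t\Gamma_i$ and $\|p_i-p_*\|\le2\varrho$, we get
$$\Gamma_{i+1}\le\left(1-\alpha+\alpha^2t+\tfrac43\alpha^3\gamma t\varrho\right)\Gamma_i\le(1-\alpha/2)\Gamma_i.$$
After $O(\alpha^{-1}\ln(\varrho(2+t)/\zeta))$ steps, two consecutive iterates lie within $\zeta/(6+6t)$ of $p_*$. The ball constraint is then inactive, and the optimality condition gives
$$\|\nabla\phi(p_{i+1})\|\le\|p_{i+1}-p_i\|+\gamma\|p_{i+1}-p_i\|^2\le\zeta/(1+t).$$
Run this number of steps for each $\varrho$, and stop at the first acceptable point. The procedure ends with $\varrho\le2(r+1)$. ∎

Since $\nabla^2f$ may be unbounded, we work with the Moreau envelope
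$$F(x)=\min_p\left\{f(p)+\tfrac\Lambda2\|p-x\|^2\right\}.$$
It is convex and has the same minimizers and minimum value as $f$. For $x=p+\nabla f(p)/\Lambda$,
$$F(x)=f(p)+\frac{\|\nabla f(p)\|^2}{2\Lambda},\quad\nabla F(x)=\nabla f(p),\quad\nabla^2F(x)=\Lambda I-\Lambda^2(\nabla^2f(p)+\Lambda I)^{-1}.\tag{3.1}$$
Thus $0\preceq\nabla^2F\preceq\Lambda I$. The map $x\mapsto p$ is nonexpansive, so the resolvent identity shows that $F$ also satisfies (1.2).

We call $x$ *evaluated* if the corresponding $p$ has been queried. In that case $F(x)$ and $\nabla F(x)$ are known exactly. Lemma 4 with $t=1/\Lambda$ and $\zeta=\sigma^2$ produces an evaluated point $\mathrm{Ev}(w)$ within $\sigma^2$ of a given point $w$.

One step of the method receives points $x,z$ and a weight $\alpha\in(0,1]$, and sets $\Delta=\alpha(z-x)$. It must return an evaluated point $x^+$ and an affine function $\ell\le F$, with slope $g$, such that
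$$F(x^+)\le(1-\alpha)F(x)+\alpha\ell(z)-h\|g\|^2-\kappa e+1,\tag{3.2}$$
where
$$e=\|g\|^2+\|\nabla F(x^+)\|^2+\|x^+-x-\Delta\|^2.$$

**Algorithm 1 (outer loop).**

*Input:* $T$ and $m$. Set $K=\lfloor T/((1+2\tau)m)\rfloor$, $x_0=z_0=0$, $A_j=hj^2/2$, $a_j=A_{j+1}-A_j$ and $\alpha_j=a_j/A_{j+1}$.

For $j=0,\dots,K-1$:

1. If $j\ge1$, run the fast step (Algorithm 2) on $(x_j,z_j,\alpha_j)$. Abandon it if it needs more than $(1+\tau)m$ calls.
2. If $j=0$, or the fast step was abandoned, or its output violates (3.2), take the safe step described below.
3. Set $x_{j+1}=x^+$ and $z_{j+1}=z_j-a_jg$.

*Output:* the queried point $p$ that corresponds to $x_K$.

The *safe step* applies Lemma 4 with $w=x+\Delta$, $t=2h+1/\Lambda$ and $\zeta=1$. It returns $x^+=p+\nabla f(p)/\Lambda$ and the tangent plane $\ell$ of $F$ at $x^+$.

This step always satisfies (3.2). Indeed, $\|x^+-w+2hg\|\le1$, and hence
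$$(1-\alpha)F(x)+\alpha\ell(z)\ge\ell(w)\ge F(x^+)+(2h-\tfrac12)\|g\|^2-\tfrac12,$$
while $\kappa e\le\kappa(2+8h^2)\|g\|^2+2\kappa\le\frac12\|g\|^2+\frac12$. Nonexpansiveness of the proximal map also gives $r\le2+t\|g\|$ in Lemma 4. So the safe step costs at most
$$m^{O(1)}(1+e)^{3/10}\ \text{ oracle calls.}\tag{3.3}$$

The fast step needs some matrices. Let $x$ be evaluated with corresponding point $p$, and set
$$H=H(p),\quad E=H-\nabla^2f(p),\quad P=(I+H/\Lambda)^{-1},$$
$$B=\nabla^2F(x),\quad\tilde B=HP-PEP,\quad\tilde E=PEP+\tau I.$$
Applying the resolvent identity twice in (3.1) gives $\tilde B-B=PE(\nabla^2f(p)+\Lambda I)^{-1}EP$. Therefore
$$0\preceq B\preceq\tilde B\preceq\Lambda I,\qquad\|\tilde B-B\|\le1/\Lambda,\qquad\tau I\preceq\tilde E\preceq(1+\tau)I.\tag{3.4}$$
The sum $\tilde B+\tilde E=HP+\tau I$ is known to the method. A product $\tilde Bv$ requires only one product $\nabla^2f(p)u$, with $u=Pv$. A gradient difference with step length $\sigma/(1+\|u\|^2)$ therefore gives $\tilde Bv$ with error at most $\sigma$, at the cost of one call.

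**Algorithm 2 (fast step).**

1. Set $g_0=\nabla F(x)$, $G=\nabla F(\mathrm{Ev}(x+\Delta))-g_0$ and $\xi_0=v_0=0$.
2. For $k=1,\dots,m$, let $c_k=g_0+\frac{k-1/2}mG$ and compute
$$d_k=-(\tilde B+\tilde E)^{-1}\big[c_k+\tilde B(\xi_{k-1}+v_{k-1})+\iota_k\big],$$
$$y_k=\xi_{k-1}+v_{k-1}+d_k,\qquad\xi_k=2y_k-\xi_{k-1},\qquad v_k=v_{k-1}+2(1-\tau)d_k.$$
Here $\iota_k$ is the finite-difference error, with $\|\iota_k\|\le\sigma$. Let $\bar y=\frac1m\sum_ky_k$.
3. Define $x(s)=\mathrm{Ev}(x+s\Delta+\bar y)$ and $\psi(s)=F(x(s))-F(x(1-s))$. Bisect $[1/2,1]$ a total of $J-1$ times, each time keeping a half over which the increment of $\psi$ is largest. Denote the final interval by $[s_1-\sigma,s_1]$, and set $s_2=1-s_1+\sigma$.
4. Return $x^+=\mathrm{Ev}(x+\Delta+\xi_m)$ and the average $\ell$ of the tangent planes of $F$ at $x(s_1)$ and $x(s_2)$.

Step 2 is a slightly damped implicit midpoint rule whose mass matrix is the unknown $\tilde E$. It can be carried out explicitly because $\tilde B+\tilde E$ is known. Step 3 handles the variation of $F$ along $\Delta$, which need not be close to quadratic.

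## 4. Convergence analysis

This section shows that the fast step is accepted almost always. The vector $\Delta$ typically has length of order $\sqrt T$, so (1.2) alone gives no useful control of the Hessian along it. The next lemma obtains this control from convexity. It is related to the classical fact that a convex function which is affine on one line is affine on every parallel line.

**Lemma 5.** *For all $\Lambda,M,\sigma>0$ there is an integer $S\ge2$ such that, for every $N>0$, there is $\gamma_0>0$ with the following property. Let $F$ satisfy $0\preceq\nabla^2F\preceq\Lambda I$ and (1.2) with $\gamma\le\gamma_0$. If*
$$D_F(x+\Delta;x)\le M\qquad\text{and}\qquad D_F(x\pm S\Delta;x)\le N,$$
*then for all $s\in[0,1]$,*
$$\begin{aligned}\|\nabla^2F(x+s\Delta)-\nabla^2F(x)\|&\le\sigma,\\ \|\nabla F(x+s\Delta)-(1-s)\nabla F(x)-s\nabla F(x+\Delta)\|&\le\sigma.\end{aligned}\tag{4.1}$$

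*Proof.* We may assume $x=0$, $F(0)=0$ and $\nabla F(0)=0$. Let $B_s=\nabla^2F(s\Delta)$ and $\theta=s/S\le1/2$. Convexity and the bounds at $\pm S\Delta$ give
$$(1+\theta)F\Big(\frac u{1+\theta}\Big)-\theta N\le F(s\Delta+u)\le(1-\theta)F\Big(\frac u{1-\theta}\Big)+\theta N.$$
Expanding both outer terms at the origin, we obtain for $\|u\|=r$
$$\left|F(s\Delta+u)-\tfrac12\langle B_0u,u\rangle\right|\le\Lambda r^2/S+N+\gamma r^3.$$
Also $0\le F(s\Delta)\le N$, and
$$\big|F(s\Delta+u)+F(s\Delta-u)-2F(s\Delta)-\langle B_su,u\rangle\big|\le\gamma r^3/3.$$
Hence $\|B_s-B_0\|\le2\Lambda/S+4N/r^2+3\gamma r$ for every $r>0$. Optimizing over $r$ gives
$$\|B_s-B_0\|\le b:=2\Lambda/S+7(\gamma^2N)^{1/3}.$$

Next, expand the inequality $(1-s)F(u)+sF(\Delta+u)-F(s\Delta+u)\ge0$ to second order in $u$. Choose $u$ of length $r$ in the direction of $\nabla F(s\Delta)-s\nabla F(\Delta)$. This gives
$$\|\nabla F(s\Delta)-s\nabla F(\Delta)\|\le M/r+br+\gamma r^2/3.$$
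Take $r=3M/\sigma$. Choose first $S$ and then $\gamma_0$ so that $b\le\min\{\sigma,\sigma/(3r)\}$ and $\gamma_0r^2\le\sigma$. ∎

Under (4.1), the fast step succeeds.

**Lemma 6.** *There is a choice of $C_0$ for which the following holds for all large $m$. Let $x$ be evaluated, let (4.1) hold, and assume*
$$\gamma\le\sigma,\qquad\alpha(1+\|\Delta\|)\le\sigma,\qquad\|\nabla F(x)\|\le Q^4,\qquad D_F(x+\Delta;x)\le Q^4.$$
*Then Algorithm 2 uses at most $(1+\tau)m$ calls, and its output satisfies (3.2).*

*Proof.* We write $\nu$ for any quantity of size at most $Q^{O(1)}\sigma$. All exponents $O(1)$ below are independent of $C_0$.

Since $\|\nabla F(x+\Delta)-g_0\|^2\le2\Lambda D_F(x+\Delta;x)$, we have $\|G\|\le Q^{O(1)}$. By (4.1) and (1.2), for $s\in[0,1]$ and $\|u\|\le Q^{O(1)}$,
$$\begin{aligned}F(x+s\Delta+u)&=F(x+s\Delta)+\langle g_0+sG,u\rangle+\tfrac12\langle Bu,u\rangle+\nu,\\ \nabla F(x+s\Delta+u)&=g_0+sG+Bu+\nu.\end{aligned}\tag{4.2}$$

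*The recursion.* Let $\delta^2=\sum_k\|d_k\|^2$ and $d=\sum_kd_k$. Step 2 gives
$$b_k:=c_k+\tilde By_k=-\tilde Ed_k-\iota_k,\qquad\xi_k-\xi_{k-1}=2(v_{k-1}+d_k).\tag{4.3}$$
It follows that $\|\xi_k-\xi_{k-1}\|\le6\sqrt m\,\delta$ and $\|\xi_k\|,\|y_k\|\le6m^{3/2}\delta$.

Let $q_k(\xi)=\langle g_0+\frac kmG,\xi\rangle+\frac12\langle\tilde B\xi,\xi\rangle$. Because $y_k$ is the midpoint of $\xi_{k-1}$ and $\xi_k$,
$$q_k(\xi_k)-q_{k-1}(\xi_{k-1})=\langle b_k,\xi_k-\xi_{k-1}\rangle+\langle G,y_k\rangle/m.$$
Sum over $k$, using (4.3) and $v_{k-1}=2(1-\tau)\sum_{i<k}d_i$. This yields
$$W:=q_m(\xi_m)-\langle G,\bar y\rangle=-2(1-\tau)\|d\|_{\tilde E}^2-2\tau\sum_k\|d_k\|_{\tilde E}^2-\sum_k\langle\iota_k,\xi_k-\xi_{k-1}\rangle.$$
By (3.4), $\|\tilde Ed\|^2\le(1+\tau)\|d\|^2_{\tilde E}$ and $\tau\|d_k\|_{\tilde E}^2\ge\|d_k\|^2/m$. Hence
$$W\le-h\|\tilde Ed/m\|^2-2\delta^2/m+6m^{3/2}\sigma\delta.\tag{4.4}$$
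On the other hand, $\tilde B\succeq0$ implies $W\ge-Q^{O(1)}\delta$. Thus $\delta\le Q^{O(1)}$, and (4.2) applies at every point used in Steps 3 and 4.

*The bisection.* Since $\psi(1/2)=0$, Step 3 ensures
$$2\sigma\psi(1)\le\psi(s_1)-\psi(s_1-\sigma)=\sum_{i=1}^2\big[F(x(s_i))-F(x(s_i-\sigma))\big].$$
By convexity, the $i$-th bracket is at most $\sigma\langle\nabla F(x(s_i)),\Delta\rangle+2\sigma^2\|\nabla F(x(s_i))\|$. Dividing by $2\sigma$ and using (4.2), we get
$$\langle g,\Delta\rangle\ge\psi(1)+\nu=F(x+\Delta)-F(x)+\langle G,\bar y\rangle+\nu.$$
Also, (4.2) and $B\preceq\tilde B$ give $F(x^+)\le F(x+\Delta)+q_m(\xi_m)+\nu$. Moreover,
$$F(x)-\ell(x)\le\tfrac12\sum_{i=1}^2\langle\nabla F(x(s_i))-g_0,\,x(s_i)-x\rangle\le Q^{O(1)}(1+\|\Delta\|).$$
Combining these three bounds,
$$F(x^+)-(1-\alpha)F(x)-\alpha\ell(z)=F(x^+)-F(x)-\langle g,\Delta\rangle+\alpha(F(x)-\ell(x))\le W+\nu.\tag{4.5}$$

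*The terms $h\|g\|^2$ and $\kappa e$.* Use $s_1+s_2=1+\sigma$, (4.2), and the average of (4.3) over $k$. This gives
$$g=g_0+G/2+B\bar y+\nu=-\tilde Ed/m+(B-\tilde B)\bar y+\nu.$$
Here $\|\tilde Ed/m\|\le2\delta$ and $\|(B-\tilde B)\bar y\|\le6m^{-7/2}\delta$. Therefore
$$h\|g\|^2\le h\|\tilde Ed/m\|^2+O(m^{-3/2})\delta^2+\nu.$$
By (4.3), $\|c_k\|\le O(m^{13/2})\delta+\nu$ for every $k$. The same bound holds for $g_0+G=\frac32c_m-\frac12c_{m-1}$, and then for $\nabla F(x^+)$ by (4.2). So $\kappa e\le O(m^{-2})\delta^2+\nu$.

For large $m$, the term $-2\delta^2/m$ in (4.4) absorbs both multiples of $\delta^2$. Thus $W\le-h\|g\|^2-\kappa e+\nu$. Choose $C_0$ so that every $\nu$ in this proof is at most $1/2$ in size. Then (4.5) gives (3.2).

*The cost.* The routine $\mathrm{Ev}$ is used $O(J)$ times, always at points $w$ with $\|\nabla F(w)\|\le Q^{O(1)}$. By Lemma 4 and $\gamma\le\sigma$, each use costs $O(J^2)$ calls. The total is $m+O(J^3)=m+O(m^{3/7})\le(1+\tau)m$. ∎

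It remains to show that the hypotheses of Lemma 6 hold in most iterations. Below, $X\lesssim Y$ means $X\le m^{O(1)}Y$. We write $\Delta_j,g_j,e_j$ for the quantities of the step accepted in iteration $j$.

**Lemma 7.** *For every large $m$ there are $\eta>0$ and $T_0$ such that, if $\gamma\le\eta$ and $T\ge T_0$, then Algorithm 1 satisfies*
$$F(x_K)-f_*\le\Big(\frac12+\frac1m\Big)\frac{R^2}{A_K},\qquad\sum_{j<K}(j+1)^2e_j\lesssim K^3,\tag{4.6}$$
*and the number of safe steps is $\lesssim K/Q$.*

*Proof.* Let $\mathcal P_j=A_j(F(x_j)-f_*)+\frac12\|z_j-x_*\|^2$. Multiply (3.2) by $A_{j+1}$, and use $\ell(x_*)\le f_*$ and $a_j^2\le2hA_{j+1}$. This gives
$$\mathcal P_{j+1}\le\mathcal P_j+A_{j+1}(1-\kappa e_j).$$
Since $\sum_{j<K}A_{j+1}\le m^2K^3\le R^2/m$, we obtain
$$\mathcal P_j+\kappa\sum_{i<j}A_{i+1}e_i\le\Big(\frac12+\frac1m\Big)R^2\qquad\forall j\le K.$$
As $R^2\lesssim K^3$, this proves (4.6). It also gives $\|z_j-x_*\|\le2R$.

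*The trajectory is nearly straight.* Let $u_j=x_{j+1}-x_j$ and $\omega_j=u_j-\Delta_j$, so that $\|\omega_j\|^2\le e_j$. We have
$$A_j(x_j-x_*)=\sum_{i<j}\big[a_i(z_i-x_*)+A_{i+1}\omega_i\big].$$
By Cauchy–Schwarz, $\|x_j-x_*\|\lesssim R$. Moreover,
$$\Delta_{j+1}-\Delta_j=\big(\alpha_{j+1}(1-\alpha_j)-\alpha_j\big)(z_j-x_j)-\alpha_{j+1}(a_jg_j+\omega_j),$$
where $\alpha_j=(2j+1)/(j+1)^2$, so the first coefficient is $O(j^{-2})$. For $j\ge K/Q$ and $K$ large, it follows that
$$\|\Delta_j\|\lesssim Q\sqrt K,\qquad\|\Delta_{j+1}-\Delta_j\|\lesssim1+\sqrt{e_j}.\tag{4.7}$$

Let $\mathcal J=\{j:K/Q+1\le j<K\}$. Define
$$\nabla_j=\nabla F(x_j),\qquad D_j=\langle\nabla_{j+1}-\nabla_j,u_j\rangle\ge0,\qquad Y_j=1+e_{j-1}+e_j+D_j.$$
For $j\in\mathcal J$, the definition of $e_j$ and (4.7) give
$$\|\nabla_j\|,\ \|\nabla_{j+1}\|,\ \|u_j-\Delta_j\|,\ \|u_j-u_{j-1}\|\ \lesssim\sqrt{1+e_{j-1}+e_j}.\tag{4.8}$$
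By (4.6), $\sum_{j\in\mathcal J}(1+e_{j-1}+e_j)\lesssim Q^2K$. Summation by parts writes $\sum_{j\in\mathcal J}D_j$ as two boundary terms plus a sum of terms $-\langle\nabla_j,u_j-u_{j-1}\rangle$. Each boundary term is $\lesssim(Q\sqrt K)^2$ by (4.7) and (4.8). Hence
$$\sum_{j\in\mathcal J}Y_j\lesssim Q^2K.\tag{4.9}$$

*Most indices are regular.* Take $S$ from Lemma 5 with $M=Q^4$, and then $\gamma_0$ with $N=Q^4S^5$. Set $\eta=\min\{\gamma_0,\sigma\}$. Call $j$ *regular* if $j\pm S\in\mathcal J$ and
$$Y_i\le Q^3(1+|i-j|)\qquad\forall i\in\mathcal J.$$
A given $i$ violates this inequality for at most $2Y_i/Q^3$ values of $j$. By (4.9), the number of irregular indices is $\lesssim K/Q$ once $K\ge QS$.

*The fast step succeeds at regular indices.* Let $j$ be regular, let $t$ be an integer with $1\le|t|\le S$, and put $Y=2Q^3|t|$. Then $Y_i\le Y$ whenever $|i-j|\le|t|$. For these $i$, (4.8) gives $\|u_i-\Delta_j\|\lesssim|t|\sqrt Y$. Therefore
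$$\|x_{j+t}-x_j-t\Delta_j\|\lesssim t^2\sqrt Y,\qquad|\langle\nabla_{i+1}-\nabla_i,\Delta_j\rangle|\lesssim D_i+|t|Y\lesssim|t|Y.$$
Summing the second estimate over the indices between $j$ and $j+t$, and then using the first, we get
$$D_F(x_{j+t};x_j)\le\langle\nabla_{j+t}-\nabla_j,x_{j+t}-x_j\rangle\lesssim|t|^3Y.$$
Since $\nabla F$ is $\Lambda$-Lipschitz, it follows that $D_F(x_j+t\Delta_j;x_j)\lesssim t^4Y$. For large $m$, this is at most $Q^4|t|^5$.

Taking $t=1$ and $t=\pm S$ in Lemma 5 gives (4.1). Also $\|\nabla_j\|\le Q^4$, and $\alpha_j(1+\|\Delta_j\|)\lesssim Q^2/\sqrt K$, which is below $\sigma$ for large $K$. By Lemma 6, the fast step was accepted in iteration $j$. ∎

The definition of a regular index refers to later iterates. This is not circular, since those iterates only certify a property of the fixed function $F$.

We can now state the upper bound, in the original scaling.

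**Theorem 8.** *For every $\epsilon>0$ there are $\eta>0$ and $T_0$ such that, for all $\mu,R>0$, $T\ge T_0$ and $0\le\gamma R\le\eta\mu T^{3/2}$,*
$$\mathcal R_T\le(1+\epsilon)\frac{\mu R^2}{2T^2}.$$

*Proof.* Rescale as in Section 3, and run Algorithm 1 under the conditions of Lemma 7. The fast steps use at most $(1+\tau)mK$ calls in total. Let $\mathcal S$ be the set of iterations with a safe step. By (3.3), Hölder's inequality and Lemma 7, the safe steps cost
$$\lesssim\sum_{j\in\mathcal S}(1+e_j)^{3/10}\le\Big(\sum_{j<K}(j+1)^2(1+e_j)\Big)^{3/10}\Big(\sum_{j\in\mathcal S}(j+1)^{-6/7}\Big)^{7/10}\lesssim K^{9/10}|\mathcal S|^{1/10}\lesssim KQ^{-1/10}.$$
For large $m$ this is at most $\tau mK$. The method therefore makes at most $(1+2\tau)mK\le T$ calls.

By (3.1), its output satisfies $f(\hat x)\le F(x_K)$. For large $T$, we have $A_K=(1-2\tau)m^2K^2\ge(1-O(\tau))T^2$. The claim now follows from (4.6) when $m$ is large enough in terms of $\epsilon$. ∎

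For arbitrary $\gamma$, we may apply the theorem with $\mu$ replaced by $\max\{\mu,\gamma R/(\eta T^{3/2})\}$. This gives, for $T\ge T_0$,
$$\mathcal R_T\le(1+\epsilon)\frac{\mu R^2}{2T^2}+\frac{1+\epsilon}{2\eta}\cdot\frac{\gamma R^3}{T^{7/2}}.$$
So the sharp first coefficient is compatible with the optimal order of the second term in (1.4).

## 5. The remaining regimes

We complete (1.5) by treating nearly quadratic functions. The argument is the classical Chebyshev one, with $H$ used as a preconditioner.

**Theorem 9.** *If $\rho T^2\to0$ as $T\to\infty$, then $T^2\mathcal R_T/(\mu R^2)\to1/8$.*

*Proof.* Rescale so that $\mu=R=1$ and $\gamma=\rho$.

For the lower bound, let $N=T+1$, $v_0=0$ and $v_i=N^{-1/2}-x_i$. The quadratic $\Psi=\frac18\sum_{i=1}^N(v_i-v_{i-1})^2$ is a chain with $\nabla^2\Psi\preceq I$. It vanishes at a point of norm one, and $\Psi\ge1/(8N^2)$ when $x_N=0$. Now apply Lemma 2.

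For the upper bound, fix $\epsilon\in(0,1)$ and set
$$\lambda=\epsilon/T^2,\qquad B_\lambda=\nabla^2f(0)+\lambda I,\qquad H_\lambda=H(0)+\lambda I.$$
Let $\tilde x$ minimize $q(x)=f(0)+\langle\nabla f(0),x\rangle+\frac12\|x\|^2_{B_\lambda}$. Since $\|\nabla f(0)+\nabla^2f(0)x_*\|\le\gamma/2$, we have $\|\tilde x\|\le1+\gamma/(2\lambda)=1+o(1)$.

The formula
$$\pi(\sin^2\vartheta)=\frac{\sin(2T\vartheta)\cos\vartheta}{2T\sin\vartheta}$$
defines a polynomial $\pi$ of degree $T$. It satisfies $\pi(0)=1$ and $b\,\pi(b)^2\le(1-b)/(4T^2)$ on $[0,1]$. Let $\hat x=\tilde x-\pi(H_\lambda^{-1}B_\lambda)\tilde x$. With $C=H_\lambda^{-1/2}B_\lambda H_\lambda^{-1/2}$ and $u=H_\lambda^{1/2}\tilde x$, we have $0\preceq C\preceq I$ and
$$q(\hat x)-q(\tilde x)=\tfrac12\langle C\pi(C)^2u,u\rangle\le\frac{\langle(I-C)u,u\rangle}{8T^2}=\frac{\langle(H_\lambda-B_\lambda)\tilde x,\tilde x\rangle}{8T^2}\le\frac{1+o(1)}{8T^2}.$$
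Strong convexity of $q$ then gives $\|\hat x\|=O(\epsilon^{-1/2})$. Furthermore,
$$f(\hat x)\le q(\hat x)+\gamma\|\hat x\|^3/6,\qquad q(\tilde x)\le q(x_*)\le f_*+\lambda/2+\gamma/6.$$
Hence $T^2(f(\hat x)-f_*)\le1/8+\epsilon/2+o(1)$.

Finally, $\hat x$ is a polynomial of degree $T-1$ in $H_\lambda^{-1}B_\lambda$, applied to $H_\lambda^{-1}\nabla f(0)$. It can be computed from one call at the origin and $T-1$ products with $\nabla^2f(0)$. Each product is approximated, to any prescribed accuracy, by one gradient difference. The matrix $H_\lambda^{-1}B_\lambda$ is nonexpansive in $\|\cdot\|_{H_\lambda}$, and $H_\lambda\succeq\lambda I$. So these errors can be made negligible in that norm, uniformly over the class, and then also in $q(\hat x)$ and $\|\hat x\|$. Letting $\epsilon\to0$ completes the proof. ∎

**Corollary 10.**

*a) The limits (1.5) hold.*

*b) The first two limits in (1.5) also hold, with $\mu=L$, for deterministic first-order methods on convex functions that satisfy (1.2) and have $L$-Lipschitz gradient.*

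*Proof.* The first limit is Theorem 9, and the second follows from Theorems 3 and 8. For the third, Arjevani, Shamir and Shiff (2019, Theorem 3) show that, in sufficiently high dimension, every deterministic method with exact Hessians has worst-case error at least $c\gamma R^3/T^{7/2}$ on this class, for an absolute $c>0$. Exact Hessians satisfy (1.3).

For part b), the matrix $H\equiv LI$ satisfies (1.3) with $\mu=L$, so the upper bounds apply. Both lower bounds were proved with this same oracle. ∎

We close with two remarks. First, without (1.2) the minimax error of first-order methods is $(1+o(1))LR^2/T^2$ (Kim and Fessler, 2016; Drori, 2017). Part b) shows that every fixed $\gamma>0$ asymptotically halves it. Second, the two-sided condition $\|H-\nabla^2f\|\le\delta$ is equivalent to (1.3) with $\mu=2\delta$, after adding $\delta I$ to $H$. In that convention, the minimax error in the middle regime is $(1+o(1))\delta R^2/T^2$.

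## 6. Conclusion

For deterministic methods in unrestricted dimension, the coefficient of $\mu R^2/T^2$ in the convex bound of Ghadimi, Liu and Zhang can be lowered asymptotically to $1/2$ and no further. This holds throughout the range $T^{-2}\ll\gamma R/\mu\ll T^{3/2}$, and both ends of the range are sharp. We have not determined the limiting constant in the two critical windows, where $\gamma R/\mu$ is of order $T^{-2}$ or $T^{3/2}$. It also remains open whether a method with a modest threshold $T_0$ can attain the constant $1/2$.
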